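# The Gram-Schmidt Walk Guarantee in Nearly Linear Time and Finite Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $n$ vectors of Euclidean norm at most one, the Gram-Schmidt Walk samples signs whose signed sum is 1-subgaussian, which is optimal. It solves up to $n$ least-squares problems in sequence, and its known precision requirements depend on their conditioning. Linear-time samplers are known only with larger constants. We show that, for every fixed $\varepsilon>0$, the constant $1+\varepsilon$ can be attained with a number of bit operations nearly linear in the input sparsity, outside an event of inverse-polynomial probability. The algorithm uses $O(\log n)$-bit numbers, needs no assumption on rank or conditioning, and tolerates biased, history-dependent rounding. It is a new walk that has no pivot phases and solves only polylogarithmically many linear systems. For any fixed robustness parameter, it also attains the covariance bound of the Gram-Schmidt Walk design up to a factor $1+\varepsilon$ in time $\widetilde O(nd)\,\mathrm{poly}(1/\varepsilon)$, compared with $O(n^2d)$ for that design.

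## 1 Introduction

Splitting a dataset into two groups with nearly equal sums is a basic step in experimental design and data compression. Let $B=[b_1,\dots,b_n]\in\mathbb R^{m\times n}$ have $\|b_i\|_2\le1$, and let $z_0\in[-1,1]^n$. The task is to round $z_0$ to signs $z\in\{\pm1\}^n$ while keeping $B(z-z_0)$ small. A randomized rounding is *$\sigma$-subgaussian* if

$$\mathbb E\exp\langle B(z-z_0),v\rangle\le\exp\left(\tfrac12\sigma^2\|v\|_2^2\right)\quad\text{for all }v\in\mathbb R^m.$$

The Gram-Schmidt Walk of Bansal et al. (2018) achieves $\sigma=1$ (Harshaw et al., 2024), and a single unit vector shows that nothing smaller is possible. The value of $\sigma$ matters in applications. In a randomized experiment, $\sigma^2$ multiplies the variance bound for the estimated treatment effect, and hence the number of subjects needed to certify a given accuracy.

The optimal constant has so far been expensive. Each step of the walk may freeze only one coordinate, and the next least-squares problem depends on which one it was. Anand, van den Brand and Chen (2026) studied the numerical consequences of this long adaptive sequence. They showed that update errors can accumulate by a factor of order $n^2$, and they gave a sufficient working precision in terms of $n$ and the conditioning of the systems solved. Samplers that avoid least squares run in linear time, but the best reported one has $\sigma^2=3$.

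This leaves open the true cost of the walk's guarantee on a finite-precision machine. We show that it is nearly linear, up to an arbitrarily small loss in the constant.

1. **The optimal constant at nearly linear cost.** For every fixed $\varepsilon$, we obtain $\sigma^2=1+\varepsilon$ in $\widetilde O(n+\mathrm{nnz}(B))$ bit operations, outside an event of inverse-polynomial probability. To our knowledge, all earlier samplers with $\sigma$ close to one have running-time bounds at least quadratic in $n$, even in exact arithmetic.
2. **Precision independent of conditioning.** Words of $O(\log n)$ bits suffice for every input, and this order is necessary.
3. **Faster experimental design.** The covariance guarantee of the Gram-Schmidt Walk design holds, up to $1+\varepsilon$, for the actual output of a nearly linear-time algorithm, with no exceptional event.

### 1.1 Related Works

**Gram-Schmidt walk.** Dadush et al. (2019) related the theorem of Banaszczyk (1998) to subgaussian sampling, and Bansal et al. (2018) gave the first efficient sampler with constant $\sigma$. Harshaw et al. (2024) proved $\sigma=1$ and implemented their design in $O(n^2d)$ operations for $d$ covariates. Carrell et al. (2025) give a cubic-time implementation for kernel matrices.

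**Other subgaussian samplers.** Guo, Spielman and Zhang (2026) found a 1-subgaussian Ising model. They reach $\sigma=1+\varepsilon$ with $\widetilde O(n^{3/2}/\varepsilon)$ Markov chain steps, each involving a row of the Gram matrix. The linear-time walks of Alweiss, Liu and Sawhney (2021) and Liu, Sah and Sawhney (2022) give signs with $\sigma=O(\sqrt{\log n})$ outside a rare event. Aden-Ali (2026) obtained a constant in linear time. That paper states $\sigma=3$, and Guo, Spielman and Zhang report $\sqrt3$ for it. These linear-time algorithms are online, whereas ours is offline.

**Finite precision.** We follow Anand, van den Brand and Chen (2026) in allowing biased errors and analyzing the computed trajectory directly. Anand and Chen (2026) use batching to find a signing of constant $\ell_\infty$ discrepancy in $\widetilde O(n^\omega)$ bit operations beyond reading the input. Their guarantee concerns one signing rather than a distribution.

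**Tools.** Adding a ridge to the Gram matrix comes from Harshaw et al. (2024). It controls conditioning but leaves the number of solves unchanged. Damping motion near the boundary is in the spirit of the Dikin walk (Kannan and Narayanan, 2012). We prove concentration by the transportation method (Marton, 1996; Bobkov and Götze, 1999), and we select nonconflicting moves in the manner of Luby (1986).

## 2 Preliminaries and Notation

The $i$th entry of a vector $x$ is $x(i)$. Subscripts by sets denote subvectors and submatrices, with $G_S=G_{S,S}$. We write $\|x\|_G^2=x^\top Gx$, and $\|\cdot\|$ is the operator norm. Relative entropy is $\mathrm{KL}$, and $\mathrm{kl}(w,z)$ is the relative entropy between the laws on $\{\pm1\}$ with means $w$ and $z$.

**Fact 2.1 (Relative entropy).** Besides the chain rule, we use the following standard properties.

1. $\mathbb E_Qf\le\mathrm{KL}(Q\|P)+\ln\mathbb E_Pe^f$.
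2. If $P$ is a product law, then $\sum_i\mathrm{KL}(Q_i\|P_i)\le\mathrm{KL}(Q\|P)$.
3. The function $\mathrm{kl}$ is jointly convex, $\partial_z\mathrm{kl}(w,z)=(z-w)/(1-z^2)$, and $\mathrm{kl}(w,z)\ge(w-z)^2/2$ (Pinsker's inequality).

**Fact 2.2 (Random submatrices; a consequence of Tropp, 2008, Theorem 1.1).** Let $E$ be a symmetric matrix of order at most $n$ with zero diagonal. Let $S$ contain each index independently with probability $p$. There is an absolute constant $C_0$ such that, for $r\ge\max\{2,2\ln n\}$,

$$(\mathbb E\|E_S\|^r)^{1/r}\le C_0\left(r\max_{i,j}|E_{ij}|+\sqrt{pr}\,\|E\|\right).$$

**Vector balancing in Gram form.** We work with a symmetric matrix $G$ satisfying

$$G\succeq\phi I,\qquad G_{ii}\le1\quad(i\in[n]),\tag{1}$$

where $0<\phi\le1$. It is given either by its nonzero entries, or as $G=\phi I+(1-\phi)B^\top B$ by the nonzero entries of $B$. The input size $N$ is $n$ plus the number of listed entries. The algorithm reads only the leading bits of each entry and has access to fair random bits.

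### 2.1 Technical Contributions

Throughout, $\varepsilon,\alpha\in(0,1/2]$.

**Theorem 2.3.** Given $B$ with $\|b_i\|_2\le1$ and $z_0\in[-1,1]^n$, a randomized algorithm returns $z\in\{\pm1\}^n$ with the following property. There is an event $\mathcal E$ of probability at least $1-\alpha$ such that, for all $v\in\mathbb R^m$,

$$\mathbb E\left[e^{\langle B(z-z_0),v\rangle}\mathbf 1_{\mathcal E}\right]\le(1+\alpha)\exp\left(\frac{1+\varepsilon}2\|v\|_2^2\right).$$

The algorithm uses $O(\log(n/(\varepsilon\alpha)))$-bit numbers. Its expected number of bit operations is

$$\exp\left(O(\varepsilon^{-1/2}\log^2(1/\varepsilon))\right)\cdot(n+\mathrm{nnz}(B))\log^{O(1)}(n/\alpha).$$

The exponent of the logarithm is absolute. Taking $\varepsilon=(\log n)^{-3/2}$ costs only a factor $n^{o(1)}$. The resulting tail bounds then match those of the exact Gram-Schmidt Walk up to a factor $1+o(1)$, at every inverse-polynomial probability level.

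Theorem 2.3 follows from a statement in Gram form, where the dependence on $\varepsilon$ is polynomial for each fixed $\phi$.

**Theorem 2.4.** Given $G$ satisfying (1) and $z_0\in[-1,1]^n$, Algorithm 1 returns $z\in\{\pm1\}^n$. There is an event $\mathcal E$ of probability at least $1-\alpha$ such that, for all $\theta\in\mathbb R^n$,

$$\mathbb E\left[e^{\langle\theta,z-z_0\rangle}\mathbf 1_{\mathcal E}\right]\le(1+\alpha)\exp\left(\frac{1+\varepsilon}2\,\theta^\top G^{-1}\theta\right).$$

The algorithm uses $O(\log(n/(\varepsilon\phi\alpha)))$-bit numbers. Its expected number of bit operations is

$$(\varepsilon\phi)^{-O(\phi^{-1/2}\log(2/\phi))}\cdot N\log^{O(1)}(n/\alpha).$$

**Corollary 2.5.** Within the bounds of Theorem 2.4, one can sample $z\in\{\pm1\}^n$ such that, unconditionally,

$$\mathbb Ez=0,\qquad\mathrm{Cov}(z)\preceq(1+\varepsilon)G^{-1}.$$

Its law is within total variation distance $\alpha$ of a law on $\{\pm1\}^n$ whose moment generating function is at most $\exp(\frac{1+\varepsilon}2\theta^\top G^{-1}\theta)$ for all $\theta$.

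For covariates $X\in\mathbb R^{n\times d}$ with rows of norm at most one, take $G=\phi I+(1-\phi)XX^\top$. Then $\mathrm{Cov}(z)\preceq G^{-1}$ is the guarantee of Harshaw et al. (2024). For fixed $\phi$, Corollary 2.5 attains it up to $1+\varepsilon$ in time $\widetilde O(nd)\,\mathrm{poly}(1/\varepsilon)$. For an explicit kernel matrix in place of $XX^\top$, the time is $\widetilde O(n^2)\,\mathrm{poly}(1/\varepsilon)$.

A simple observation shows that logarithmic precision is needed.

**Proposition 2.6.** If an algorithm reads only $L\ge1$ fractional bits of each entry, then some input with $m=1$ and $z_0=0$ has $\mathbb E(Bz)^2\ge n4^{-L-2}$.

## 3 The Batched Finite-Precision Walk

The proof that the Gram-Schmidt Walk is 1-subgaussian relies on keeping one pivot until it freezes. We replace such phases by two moves that each take a single step. A *long* move rounds a coordinate to $\pm1$. A *short* move sends it to its nearer endpoint with small probability, and otherwise nudges it inward. We show that many coordinates always have a move that is feasible and nearly lossless, and that a sparse random set of them can move together.

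**Parameters.** For a small absolute constant $c_2$ and a large absolute constant $c_1$, set

$$q=2^{-10},\qquad\gamma=10^{-5}\varepsilon,\qquad\kappa=\gamma\phi^3/80,\qquad\lambda=10^{-4}\phi,$$

$$\zeta=(\varepsilon\phi\alpha/n)^{c_1},\quad\Lambda=\lceil\log_2(1/\zeta)\rceil,\quad\nu=\kappa^2/\Lambda,\quad\tau=c_2\nu/\Lambda,\quad D=2/(\phi\tau^2).$$

**Directions.** At a state $z$, the active set is $A=\{i:|z(i)|<1\}$, and the slack of $i$ is $s_i=1-|z(i)|$. On $A$, define

$$H=G_A+\kappa\operatorname{diag}\left(\frac1{1-z(i)^2}\right),\qquad K=H^{-1},$$

$$a_i=1/K_{ii},\qquad u_i=a_iKe_i,\qquad C_{ij}=\sqrt{a_ia_j}\,K_{ij}.$$

Thus $u_i$ minimizes $u^\top Hu$ subject to $u(i)=1$, and the minimum is $a_i$. The diagonal term makes coordinates near the boundary respond less. We write $K^\circ,a_i^\circ,u_i^\circ,C^\circ$ for the same objects with $G_A$ in place of $H$.

**Error sources.** The algorithm knows these quantities only approximately. Its estimates are *accurate* if, for every $j\in A$,

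$$|\hat a_j/a_j-1|\le\tau,\qquad\|\hat u_j-u_j\|_\infty\le\tau,\tag{2}$$

and the same holds for $\hat a_j^\circ,\hat u_j^\circ$. Each intended new state $y$ is computed as a vector $\hat y$ that leaves frozen coordinates unchanged and should satisfy

$$\|\hat y-y\|_\infty\le\zeta^2.\tag{3}$$

Within these tolerances, errors may be biased and may depend arbitrarily on the past. The map $\mathrm{snap}$ replaces every entry of magnitude at least $1-\zeta$ by its sign.

**Moves.** Each $i\in A$ has a mean-zero step $\delta(i)$ of magnitude at most $\ell_i$.

- If $\hat a_is_i\le0.515$, the move is *short* and $\ell_i=s_i$. With probability $q$, the coordinate moves by $s_i$ to its nearer endpoint. Otherwise it moves by $s_iq/(1-q)$ in the opposite direction.
- Otherwise the move is *long* and $\ell_i=2-s_i$. The step is the mean-zero variable with $z(i)+\delta(i)\in\{\pm1\}$.

A move along $u_i$ uses at most the following fraction of the slack of $j$:

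$$X_{ji}=\frac{|u_i(j)|\,\ell_i}{s_j}=|u_j(i)|\,\frac{a_i\ell_i}{a_js_j}.\tag{4}$$

Let $\hat X_{ji}$ be the last expression evaluated with the estimates. We call $i$

- *blocked* if $\hat X_{ji}>1-2\lambda$ for some $j\ne i$;
- *eligible* if $s_i\le\phi/10$ or $\hat a_i\le(1+\gamma)\hat a_i^\circ$;
- *ready* if it is eligible and not blocked.

Finally, let $\Gamma_j=\{i:\max(|\hat u_j(i)|,|\hat u_j^\circ(i)|)\ge2\tau\}$.

> **Algorithm 1: Batched walk**
>
> Set $z\leftarrow\mathrm{snap}(\hat y)$, where $\hat y$ satisfies (3) for $y=z_0$. While $A\ne\emptyset$, repeat the following at most $T=\lceil8F^2\Lambda^3D^2/q\rceil$ times, with $F$ from Lemma 3.2.
>
> 1. Compute sparse estimates (2) and find the ready coordinates.
> 2. Group them by the interval $(2^{-k-1},2^{-k}]$ containing $s_i$. Let $J$ be a largest group.
> 3. Let $p$ be the largest power of two not exceeding $|J|/(2|A|D^2)$. Put each element of $J$ in $S_0$ independently with probability $p$.
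> 4. Obtain $S$ by deleting every element of $S_0$ that lies in a common $\Gamma_j$ with another element of $S_0$.
> 5. Draw the steps $\delta(i)$, $i\in S$, independently. Let $y=z+\Delta$, where $\Delta=K_{A,S}(K_S)^{-1}\delta$ on $A$ and $\Delta=0$ elsewhere.
> 6. Compute $\hat y$ and set $z\leftarrow\mathrm{snap}(\hat y)$.
>
> Return $z$. If a step is undefined or the iterations run out, return arbitrary signs.

Note that $\Delta_S=\delta$, and that every active coordinate has $s_i>\zeta$.

**Analysis framework.** Four lemmas give Theorem 2.4. The first says that an iteration is cheap.

**Lemma 3.1.** An iteration takes $N(\Lambda/\kappa)^{O(1)}$ expected operations on $O(\Lambda)$-bit numbers. Conditional on the past, each of (2) and (3) fails with probability at most $\zeta$.

The second is the geometric core. A coordinate can be blocked only by one whose facet is strictly closer in the norm $\|\cdot\|_H$. Chains of blocked coordinates therefore end, and we show that only boundedly many end at the same place.

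**Lemma 3.2.** If the estimates are accurate, at least $|A|/F$ coordinates are ready, for an explicit $F\le\min\{n,\kappa^{-O(\phi^{-1/2}\log(2/\phi))}\}$.

The third says that the chosen moves barely interact. Call $S$ *separated* if

$$\|C_S-I\|\le\nu,\qquad\|C_S^\circ-I\|\le\nu,\qquad\sum_{i\in S\setminus\Gamma_j}u_j(i)^2\le\nu^2\quad(j\in A).$$

**Lemma 3.3.** If the estimates are accurate, then $\mathbb E|S|\ge|A|/(8F^2\Lambda^2D^2)$, and $S$ is separated with probability at least $1-3\zeta$. Given a separated $S$, we have $y\in[-1,1]^n$ with probability at least $1-\zeta$.

**Bounding the moment generating function.** We ask how much relative entropy it costs to reweight the walk so that its expected output moves from $z$ to $w$. Our lower bound on this cost is essentially

$$\Phi(w,z)=\tfrac12\|w-z\|_G^2+\kappa\sum_j\mathrm{kl}(w(j),z(j)).$$

**Lemma 3.4.** Fix accurate estimates and a separated batch $S$, and let $P$ be the law of $\delta$. Let $Q$ be any joint law of $\delta$ and a vector $w'\in[-1,1]^n$. Suppose that, $Q$-almost surely, $y\in[-1,1]^n$ and $w'(j)=y(j)$ whenever $|y(j)|=1$. Then

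$$\Phi(\mathbb E_Qw',z)\le\mathbb E_Q\Phi(w',y)+(1+\varepsilon)\,\mathrm{KL}(Q_\delta\|P).$$

These inequalities telescope, so the factor $1+\varepsilon$ is paid once, however many iterations there are.

## 4 Conclusion

Up to a factor $1+\varepsilon$, the guarantee of the Gram-Schmidt Walk requires only polylogarithmically many regularized solves at logarithmic precision. Our constants are large, and we make no claim about practical speed. We do not know whether the dependence on $\varepsilon$ in Theorem 2.3 can be made polynomial, or whether $\varepsilon=0$ is possible in nearly linear time. Lemma 3.2 is the only source of superpolynomial dependence.

## References

- I. Aden-Ali. Optimal online discrepancy minimization in linear time. arXiv:2607.04388, 2026.
- R. Alweiss, Y. P. Liu, M. Sawhney. Discrepancy minimization via a self-balancing walk. *STOC*, 2021.
- E. Anand, J. van den Brand, P. Chen. Finite-precision Gram-Schmidt walks. arXiv:2610.08562, 2026.
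- E. Anand, P. Chen. The Komlós problem in matrix-multiplication time. arXiv:2610.20995, 2026.
- W. Banaszczyk. Balancing vectors and Gaussian measures of $n$-dimensional convex bodies. *Random Structures & Algorithms*, 1998.
- N. Bansal, D. Dadush, S. Garg, S. Lovett. The Gram-Schmidt walk: a cure for the Banaszczyk blues. *STOC*, 2018.
- S. Bobkov, F. Götze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.*, 1999.
- A. M. Carrell, A. Gong, A. Shetty, R. Dwivedi, L. Mackey. Low-rank thinning. *ICML*, 2025.
- M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. *ICALP*, 2002.
- G. Cormode, S. Muthukrishnan. What's hot and what's not: tracking most frequent items dynamically. *ACM Trans. Database Syst.*, 2005.
- D. Dadush, S. Garg, S. Lovett, A. Nikolov. Towards a constructive version of Banaszczyk's vector balancing theorem. *Theory of Computing*, 2019.
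- H. Guo, D. A. Spielman, X. Zhang. Subgaussian vector balancing by an Ising model. arXiv:2610.18639, 2026.
- C. Harshaw, F. Sävje, D. A. Spielman, P. Zhang. Balancing covariates in randomized experiments with the Gram-Schmidt Walk design. *JASA*, 2024.
- R. Kannan, H. Narayanan. Random walks on polytopes and an affine interior point method for linear programming. *Math. Oper. Res.*, 2012.
- D. Leventhal, A. S. Lewis. Randomized methods for linear constraints: convergence rates and conditioning. *Math. Oper. Res.*, 2010.
- Y. P. Liu, A. Sah, M. Sawhney. A Gaussian fixed point random walk. *ITCS*, 2022.
- M. Luby. A simple parallel algorithm for the maximal independent set problem. *SIAM J. Comput.*, 1986.
- K. Marton. Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. *Ann. Probab.*, 1996.
- J. A. Tropp. Norms of random submatrices and sparse approximation. *C. R. Math. Acad. Sci. Paris*, 2008.

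## Outline of the Appendix

- Appendix A proves four auxiliary lemmas.
- Appendix B proves Lemmas 3.1–3.4, fixes the constants, and deduces the main results.
- Appendix C proves the precision lower bound.

## A Auxiliary Lemmas

**Lemma A.1 (Directions).** For distinct $i,j\in A$:

1. $\phi\le a_i^\circ\le1$ and $\phi+\kappa/(2s_i)\le a_i\le H_{ii}\le1+\kappa/s_i$.
2. $\|u_i\|_2^2\le1/\phi$, $\|u_i^\circ\|_2^2\le1/\phi$, and $|u_i(j)|\le2s_j/\kappa$.
3. $0\prec C\preceq I/\phi$, $\sum_kC_{kj}^2\le1/\phi$, and $C_{ij}^2=u_i(j)u_j(i)$. The same holds for $C^\circ$ with $u^\circ$.
4. $C_{ij}^2\le1-a_i/H_{ii}\le1-\phi$.

*Proof.* Part 1 follows from the variational descriptions of $a_i$ and $a_i^\circ$, using $s_i\le1-z(i)^2\le2s_i$.

Since $u_i^\top Hu_i\le H_{ii}$ and $u_i(i)=1$, we have $\|u_i\|_G^2\le G_{ii}\le1$. The same holds for $u_i^\circ$, which gives the norm bounds. The equation $(Hu_i)(j)=0$ gives

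$$\frac{\kappa|u_i(j)|}{1-z(j)^2}=|e_j^\top Gu_i|\le1.$$

This proves part 2.

We have $H\succeq\phi\operatorname{diag}(H)\succeq\phi\operatorname{diag}(a)$. Hence $C\preceq I/\phi$ and $a_i\ge\phi H_{ii}$. Also $(C^2)_{jj}\le C_{jj}/\phi=1/\phi$, and the formula for $C_{ij}^2$ is immediate. The same argument applies to $C^\circ$.

Finally, inverting $K_{\{i,j\}}$ shows that the minimum of $u^\top Hu$ subject to $u(i)=1$ and $u(j)=0$ is $a_i/(1-C_{ij}^2)$. Taking $u=e_i$ bounds this minimum by $H_{ii}$. ∎

**Lemma A.2 (Consequences of accuracy).** Suppose the estimates are accurate.

1. A short move has $a_is_i\le0.516$. A long move has $s_i\ge1/2$ and $a_i/H_{ii}\ge0.51/s_i$. Every move has $\ell_i\le3s_i$ and $a_i\ell_i\le2$.
2. $X_{ji}\le4|u_j(i)|/\kappa$ and $|\hat X_{ji}-X_{ji}|\le\lambda$.
3. If $a_i\le(1+0.6\gamma)a_i^\circ$, then $i$ is eligible. If $i$ is eligible and $s_i>\phi/10$, then $a_i\le(1+2\gamma)a_i^\circ$.
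4. $j\in\Gamma_j$ and $|\Gamma_j|\le D$. Outside $\Gamma_j$, the entries of $u_j$ and $u_j^\circ$ have magnitude at most $3\tau$.

*Proof.* For a long move, $0.514\le a_is_i\le s_i+\kappa$. Thus $s_i\ge1/2$ and $a_i\le H_{ii}\le1+2\kappa$, and part 1 follows. Since $a_js_j\ge\kappa/2$, the ratio in (4) is at most $4/\kappa$. The error in $\hat X_{ji}$ is therefore $O(\tau/(\kappa\sqrt\phi))$, which is at most $\lambda$ for small $c_2$. Part 3 holds because $\tau\le\gamma/10$. Part 4 follows from (2) and the norm bounds in Lemma A.1. ∎

**Lemma A.3 (Short moves).** Let $0<s\le1$ and $\beta,\xi>0$. Suppose $\omega=\beta(2-s)$ satisfies

$$\omega<1,\qquad\beta^2(1-\omega/3)\le\xi(1-\omega).\tag{5}$$

Then, for all $d\ge s-2$ and $r\in[0,1]$,

$$\beta d(r-q)-\tfrac12\xi rd^2\le\mathrm{KL}(\mathrm{Ber}(r)\|\mathrm{Ber}(q)).$$

*Proof.* For $x\ge-\omega$,

$$x-\ln(1+x)\le\frac{x^2}2\cdot\frac{1-\omega/3}{1-\omega}.$$

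Indeed, the left side is at most $x^2/2$ when $x\ge0$, and at most $x^2/2+|x|^3/(3(1-|x|))$ when $x<0$. Taking $x=\beta d$ gives $\beta d-\xi d^2/2\le\ln(1+x)$. The quantity to be bounded is thus at most

$$r\ln(1+x)-qx\le r\ln(1+x)-\ln(1+qx).$$

Apply Fact 2.1(1) with $f(1)=\ln(1+x)$ and $f(0)=0$. ∎

**Lemma A.4 (Rounding).** Let $y\in[-1,1]^n$, let $\hat y$ satisfy (3), and put $z'=\mathrm{snap}(\hat y)$. Suppose $w\in[-1,1]^n$ agrees with $z'$ wherever $|z'(j)|=1$. Then $w$ agrees with $y$ wherever $|y(j)|=1$, and

$$\Phi(w,y)\le\Phi(w,z')+8n^2\zeta.$$

*Proof.* If $|y(j)|=1$, then $z'(j)=y(j)$, which gives the first claim. We have $\|y-z'\|_\infty\le2\zeta$ and $\|x\|_G\le\|x\|_1$. The quadratic terms therefore differ by at most $4n^2\zeta$.

At a snapped coordinate, $\mathrm{kl}(w(j),y(j))=\ln(2/(1+|y(j)|))\le2\zeta$. At any other coordinate, the segment from $y(j)$ to $z'(j)$ has length at most $\zeta^2$ and stays at distance at least $\zeta/2$ from $\pm1$. By Fact 2.1(3), the entropy terms differ by at most $4\zeta$. ∎

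## B Missing Proofs

### B.1 Many Coordinates Are Ready (Proof of Lemma 3.2)

Put $\rho_i=s_i\sqrt{a_i}$. Lemma A.1 gives

$$\phi s_i^2\le\rho_i^2\le s_i(s_i+\kappa)\le2.\tag{6}$$

The matrix $C$ is a Gram matrix of unit vectors. Hence $\vartheta_{ij}=\arccos|C_{ij}|$ is an angle between lines and obeys the triangle inequality. For $i\ne j$, Lemma A.1(4) gives $\vartheta_{ij}\ge\sqrt\phi$.

**Blocking decreases $\rho$.** For each blocked $i$, choose a witness $j=\pi(i)$, so that $X_{ji}\ge1-3\lambda$. We claim that

$$(\rho_j/\rho_i)^2\le\min\left\{10C_{ij}^2,\ \exp\left(-\sqrt\phi\,\vartheta_{ij}/200\right)\right\}.\tag{7}$$

Since $X_{ji}=|C_{ij}|(\ell_i/s_i)(\rho_i/\rho_j)$, we have

$$(\rho_j/\rho_i)^2\le e^{7\lambda}C_{ij}^2(\ell_i/s_i)^2.$$

This gives the first bound. For a short move, the right side is

$$e^{7\lambda}\cos^2\vartheta_{ij}\le\exp(7\lambda-\vartheta_{ij}^2)\le\exp\left(-\sqrt\phi\,\vartheta_{ij}/2\right).$$

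For a long move with $s=s_i$, Lemmas A.1(4) and A.2(1) give

$$C_{ij}^2\ell_i^2\le\left(1-\frac{0.51}s\right)(2-s)^2=s^2-\frac{(3s-2)^2}{2s}-\frac{(2-s)^2}{100s}\le0.99s^2.$$

Since $0.99e^{7\lambda}\le e^{-0.009}$ and $\vartheta_{ij}<1.6$, (7) follows.

Thus $\pi$ is the parent map of a forest on $A$. Its roots are the unblocked coordinates, and $\rho$ decreases toward the roots.

**The trees are small.** Let $k=1+\lceil200\phi^{-1/2}\ln(80/\phi^2)\rceil$. Define

$$W(j)=\sum_i(\rho_j/\rho_i)^{2k},$$

where $i$ ranges over the subtree of $j$, including $j$. We prove $W(j)\le8/\phi$ by induction from the leaves.

The set $V=\{i:|C_{ij}|\ge1/2\}$ contains $j$ and has at most $4/\phi$ elements. Every descendant of $j$ outside $V$ lies in the subtree of some descendant $i\notin V$ with $\pi(i)\in V$. For such an $i$, the angles along the path to $j$ sum to at least $\vartheta_{ij}>1$. By (7), the ratio $(\rho_j/\rho_i)^2$ is at most $e^{-\sqrt\phi/200}$, and it is also at most $10C_{i\pi(i)}^2$. Therefore

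$$W(j)\le\frac4\phi+\frac8\phi\,e^{-(k-1)\sqrt\phi/200}\sum_{j'\in V}\sum_i10C_{ij'}^2\le\frac4\phi+\frac8\phi\cdot\frac{\phi^2}{80}\cdot\frac{40}{\phi^2}=\frac8\phi.$$

By Lemma A.1(2), $X_{ji}\le6s_i/\kappa$. A blocked $i$ therefore has $s_i\ge\kappa/7$, and so $\rho_i^2\ge\kappa^3$. By (6) and the bound on $W(i)$, its subtree has at most $(8/\phi)(2/\kappa^3)^k$ nodes.

Every child $i$ of a node $j$ has $|u_j(i)|\ge\kappa/5$, so $j$ has at most $25/(\kappa^2\phi)$ children. Each tree consequently has size at most

$$F_0=1+200\kappa^{-2}\phi^{-2}(2/\kappa^3)^k.$$

**Enough roots are eligible.** Let $\mathcal R$ be the ready set. Put $\eta=\phi^2/20$ and $Y=\{j\in A:s_j\le\eta\}$. If $i$ is the root of a tree meeting $Y$, then (6) gives $\phi s_i^2\le2\eta^2$. Hence $s_i\le\phi/10$, and $i$ is ready. It follows that $|Y|\le F_0|\mathcal R|$.

Let $H'$ be $H$ with the added diagonal terms kept only on $Y$. Each dropped term is at most $\kappa/\eta=\gamma\phi/4$, so $H\preceq(1+\gamma/4)H'$. The matrix $K^\circ-(H')^{-1}$ is positive semidefinite, with rank at most $|Y|$ and norm at most $1/\phi$. Its trace is at most $|Y|/\phi$, so all but $4|Y|/(\gamma\phi)$ of its diagonal entries are at most $\gamma/4$. Since $K_{ii}^\circ\ge1$, each such index satisfies

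$$a_i\le\frac{1+\gamma/4}{1-\gamma/4}\,a_i^\circ\le(1+0.6\gamma)a_i^\circ$$

and is eligible. There are thus at most $|\mathcal R|+4|Y|/(\gamma\phi)$ roots, and

$$|A|\le F_0\left(1+\frac{4F_0}{\gamma\phi}\right)|\mathcal R|.$$

In particular $\mathcal R\ne\emptyset$. We may therefore take $F=\min\{n,F_0(1+4F_0/(\gamma\phi))\}$. ∎

### B.2 Selecting a Batch (Proof of Lemma 3.3)

**Size.** There are at most $\Lambda$ groups, so $|J|\ge|A|/(F\Lambda)$. The expected number of deletions is at most $p^2|A|D^2\le p|J|/2$. Hence

$$\mathbb E|S|\ge\frac{p|J|}2\ge\frac{|J|^2}{8|A|D^2}\ge\frac{|A|}{8F^2\Lambda^2D^2}.$$

**Separation.** Obtain $E$ from $C$ by zeroing all entries of magnitude above $3\tau$, including the diagonal. The removed entries have absolute row sums at most $1/(3\phi\tau)$, so $\|E\|\le1/(\phi\tau)$.

Distinct $i,j\in S$ satisfy $i\notin\Gamma_j$ and $j\notin\Gamma_i$. Thus $|C_{ij}|\le3\tau$ by Lemma A.1(3), and $C_S-I=E_S$ is a principal submatrix of $E_{S_0}$.

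Apply Fact 2.2 to $E_J$ with $r=2\Lambda$. Since $p\le\phi^2\tau^4$, the moment bound is $O(\Lambda\tau)$, which is at most $\nu/e$ for small $c_2$. Markov's inequality gives $\|C_S-I\|\le\nu$ except with probability $\zeta$. The same argument applies to $C^\circ$.

For each $j$, the sum $Z_j=\sum_{i\in S_0\setminus\Gamma_j}u_j(i)^2$ has independent terms in $[0,9\tau^2]$ and mean at most $p/\phi\le\tau^2$. Hence $\mathbb Ee^{Z_j/(9\tau^2)}\le2$. Except with probability $2n\zeta^2\le\zeta$, every $Z_j$ is at most $18\Lambda\tau^2\le\nu^2$.

**Feasibility.** Fix a separated $S$. Its slacks are within a factor two of each other, so Lemma A.1(1) gives $a_i/a_j\le4/\phi$ on $S$. Since $\|(C_S)^{-1}-I\|\le2\nu$, we can write

$$(K_S)^{-1}=(I+R)\operatorname{diag}(a_i)_{i\in S},\qquad\|R\|\le\frac{4\nu}{\sqrt\phi}\le\chi:=10^{-8}\gamma\phi.\tag{8}$$

Coordinates in $S$ remain in $[-1,1]$ by construction. The variables $f(i)=a_i\delta(i)$ are independent, centered, and bounded by $2$ in magnitude. For $j\in A\setminus S$,

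$$\frac{\Delta(j)}{s_j}=\frac1{a_js_j}\left\langle(u_j)_S,(I+R)f\right\rangle.$$

At most one $i\in S$ lies in $\Gamma_j$. Because it is unblocked, its term $u_j(i)f(i)/(a_js_j)$ has magnitude at most $X_{ji}\le1-\lambda$. The remainder is $\langle g,f\rangle$ for a fixed vector $g$ with

$$\|g\|_2\le\frac2\kappa\left(\nu+\frac{\|R\|}{\sqrt\phi}\right)\le\frac{10\nu}{\kappa\phi}\le\frac\lambda{4\Lambda}.$$

By Hoeffding's inequality, $|\langle g,f\rangle|\le\lambda$ except with probability $2e^{-2\Lambda^2}\le2\zeta^2$. A union bound over $j$ finishes the proof. ∎

### B.3 Single Batch Analysis (Proof of Lemma 3.4)

We may assume the relative entropy is finite. All expectations are under $Q$. Put

$$w=\mathbb Ew',\qquad d=w-z,\qquad d'=w'-y,\qquad\mu=\mathbb E\Delta.$$

The vectors $d,d',\mu$ are supported on $A$, and $\mathbb Ed'=d-\mu$. Expanding the square gives

$$\tfrac12\|d\|_G^2-\tfrac12\mathbb E\|d'\|_G^2=d^\top G\mu-\tfrac12\mathbb E\|d'-d\|_G^2.$$

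For $j\in A$, Fact 2.1(3) gives

$$\mathbb E\,\mathrm{kl}(w'(j),y(j))\ge\mathrm{kl}(w(j),z(j)+\mu(j))\ge\mathrm{kl}(w(j),z(j))-\frac{d(j)\mu(j)}{1-z(j)^2}.$$

Combining these,

$$\Phi(w,z)-\mathbb E\Phi(w',y)\le d^\top H\mu-\tfrac12\mathbb E\|d'-d\|_G^2.\tag{9}$$

Both terms can be bounded using only coordinates in $S$. By the definition of $\Delta$, we have $d^\top H\mu=d_S^\top(K_S)^{-1}\mu_S$. For $x$ supported on $A$, minimizing over its entries in $A\setminus S$ gives

$$\|x\|_G^2\ge x_S^\top(K_S^\circ)^{-1}x_S\ge(1-\nu)\sum_{i\in S}a_i^\circ x(i)^2.$$

By (8), the right side of (9) is therefore at most $\sum_{i\in S}\Psi_i$, where

$$\Psi_i=a_id(i)\mu(i)-\frac{1-\nu}2\,a_i^\circ\,\mathbb E(d'(i)-d(i))^2+\chi\left(d(i)^2+a_i^2\mu(i)^2\right).$$

Let $h_i$ be the relative entropy of the law of $\delta(i)$ under $Q$ with respect to its law under $P$. By Fact 2.1(2), it suffices to prove $\Psi_i\le(1+5\gamma)h_i$.

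**Long moves.** Here $|y(i)|=1$, so $d'(i)=0$ and $d(i)=\mu(i)$. Pinsker's inequality gives $d(i)^2\le2h_i$. Since $s_i\ge1/2$, eligibility gives $a_i\le(1+2\gamma)a_i^\circ$. Using $a_i^\circ\le1$, we obtain

$$\Psi_i\le\tfrac12(1+4\gamma+\nu+6\chi)\,d(i)^2\le(1+5\gamma)h_i.$$

**Short moves.** By symmetry, assume the nearer endpoint is $+1$. Write $s=s_i$ and $x=d(i)\in[s-2,s]$. Let $r$ be the $Q$-probability of jumping to that endpoint, and set

$$\beta=\frac{a_is}{1-q}\le0.52,\qquad\xi=0.998\,a_i^\circ.$$

Then $a_i\mu(i)=\beta(r-q)$. After a jump $d'(i)=0$, so $\mathbb E(d'(i)-x)^2\ge rx^2$.

We check (5). If $s\le\phi/10$, then $\beta\le\phi/8$, $\omega\le1/4$ and $\xi\ge0.998\phi$, so (5) holds.

Otherwise, eligibility gives $\beta\le1.001a_i^\circ s$. Hence $s\ge\beta/1.001$, $\omega\le0.78$ and $\xi\ge0.99\beta/s$. Because $\beta s+\omega=2\beta$, condition (5) follows from

$$2\beta-\tfrac13\beta^2s(2-s)\le0.99.$$

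This is clear when $\beta\le0.495$. For larger $\beta$ we have $s\ge0.49$, so $\beta^2s(2-s)\ge0.18$ and the left side is at most $1.04-0.06$.

Lemma A.3 now gives

$$\Psi_i\le h_i-\frac\phi{2000}\,rx^2+\chi\left(x^2+(r-q)^2\right).$$

By Pinsker's inequality, $(r-q)^2\le h_i/2$. If $r\ge q/2$, then $x^2\le2rx^2/q$. If $r<q/2$, then $x^2\le4\le8h_i/q^2$. Since $2\chi/q\le\phi/2000$ and $\chi(8/q^2+1/2)\le\gamma$, both cases give $\Psi_i\le(1+\gamma)h_i$. ∎

### B.4 Finite-Precision Implementation (Proof of Lemma 3.1)

**Linear systems.** Let $M$ be a principal submatrix of $H$ or $G$ on an index set $U$, and let $\|f\|_2\le\zeta^{-O(1)}$. We solve $Mx=f$ by randomized coordinate descent (Leventhal and Lewis, 2010). Starting from zero, repeatedly choose a uniform $i\in U$ and add $(f-Mx)(i)/M_{ii}$ to $x(i)$.

Each step applies an $M$-orthogonal projection to the error $e=x-M^{-1}f$. Since $M\succeq\phi\operatorname{diag}(M)$, the new error $e'$ satisfies

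$$\mathbb E\|e'\|_M^2=\|e\|_M^2-\frac1{|U|}\sum_i\frac{(Me)(i)^2}{M_{ii}}\le\left(1-\frac\phi{|U|}\right)\|e\|_M^2.$$

The eigenvalues of $M$ lie in $[\phi,n+1/\zeta]$. For any constant $c$, therefore, $O(|U|\Lambda/\phi)$ steps give Euclidean error at most $\zeta^c$, except with probability $\zeta^c$.

Projections do not amplify errors in the $M$-norm, so the rounding errors of the steps at most add. Keeping $O(\Lambda)$ bits of the input and iterates makes their total at most $\zeta^c$.

A step reads one row of $G$ or one column of $B$. In the latter case we maintain $Bx$ exactly for the truncated $B$. The expected cost is $O(N/|U|)$ per step and $O(N\Lambda/\phi)$ per solve.

One solve gives the update. Indeed, $\Delta_S=\delta$, and $H_U\Delta_U=-G_{U,S}\delta$ for $U=A\setminus S$. This yields (3). All branch probabilities are dyadic with $O(\Lambda)$ bits and are sampled exactly.

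**Estimates.** We use CountSketch (Charikar et al., 2002) with bit testing (Cormode and Muthukrishnan, 2005). We recall the argument to show that it tolerates inexact measurements.

Put $\tau'=\tau\phi/10$. Hash the indices of a vector $x$ independently into $C_1\Lambda/\tau'^2$ buckets, for a large constant $C_1$, and give them independent random signs. For each bucket, record its signed sum. For each bit position, also record the two signed sums over the indices in that bucket whose bit is $0$ and whose bit is $1$.

Fix $i$. By Chebyshev's inequality and a union bound, with probability at least $0.9$ the other indices contribute at most $\tau'\|x\|_2/10$ to every sum of its bucket. Suppose this happens, and each sum has a further error of at most $\tau'\|x\|_2/10$. Then the bucket sum estimates $x(i)$ within $\tau'\|x\|_2/5$. If $|x(i)|>\tau'\|x\|_2$, comparing the two magnitudes at each bit position also recovers the index $i$.

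Repeat the construction $O(\Lambda)$ times. Give each recovered index its median estimate, and set all other entries to zero. With probability at least $1-\zeta^3$, the result satisfies $\|\hat x-x\|_\infty\le\tau'\|x\|_2$. The number of measurements, the decoding time and the sparsity of $\hat x$ are all $(\Lambda/\tau')^{O(1)}$.

Let $\Pi$ be the measurement matrix. One solve per row of $\Pi$ gives $\Pi K$, and thus sketches all columns of $K$ at once. We have

$$\zeta/2\le K_{jj}\le\|Ke_j\|_2\le K_{jj}/\sqrt\phi.$$

The solves are therefore accurate enough, and we recover each $Ke_j$ with entrywise error at most $\tau\sqrt\phi\,K_{jj}/10$. Setting $\hat a_j=1/\hat K_{jj}$ and $\hat u_j=\hat a_j\hat Ke_j$ gives (2). We treat $K^\circ$ in the same way, and a union bound gives failure probability at most $\zeta$. The rest of the iteration only scans these sparse vectors. ∎

### B.5 Choosing Constants

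First choose $c_2$ small enough for Lemma A.2 and Section B.2. Since $F\le n$, we have $T\le n^2(\Lambda/\kappa)^{O(1)}$. We can then choose the absolute constant $c_1$ so large that

$$n^2(T+1)\zeta\le\alpha/100,\tag{10}$$

and so that $1/\tau'$ and the number of solves per iteration are at most $1/\zeta$. When setting the parameters, we may round $\varepsilon,\phi,\alpha$ down to powers of two. All thresholds are then rationals with $O(\Lambda)$ bits.

### B.6 Proofs of the Main Results

*Proof of Theorem 2.4.* The time and word length follow from Lemmas 3.1 and 3.2 and the definition of $T$.

Call an iteration *good* if its estimates are accurate, $S$ is separated, $y\in[-1,1]^n$, and (3) holds. By Lemmas 3.1 and 3.3, some iteration fails to be good with probability at most $6T\zeta$.

Each $i\in S$ reaches an endpoint with probability at least $q$, and in a good iteration it then freezes. Consider $|A|$ multiplied by the indicator that all iterations so far were good. By Lemma 3.3, each iteration multiplies its expectation by at most $1-q/(8F^2\Lambda^2D^2)$. After $T$ iterations, that expectation is at most $n\zeta$.

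Let $\mathcal E$ be the event that all iterations are good and all coordinates freeze. By (10), $\Pr(\mathcal E)\ge1-\alpha$.

Fix $\theta$. Let $\mathbb P$ be the law of the whole execution, and let $\mathbb Q$ have density proportional to $e^{\langle\theta,z-z_0\rangle}\mathbf 1_{\mathcal E}$ with respect to it. With $w=\mathbb E_{\mathbb Q}z$,

$$\ln\mathbb E_{\mathbb P}\left[e^{\langle\theta,z-z_0\rangle}\mathbf 1_{\mathcal E}\right]=\langle\theta,w-z_0\rangle-\mathrm{KL}(\mathbb Q\|\mathbb P).\tag{11}$$

Pad the execution to $T$ iterations with empty batches. Let $z_t$ be the state before iteration $t$, and let $w_t$ be the $\mathbb Q$-expectation of the output given the history at that time. Then $w_t$ agrees with $z_t$ on frozen coordinates. Also $w_1=w$ and $w_{T+1}=z_{T+1}$.

Under $\mathbb Q$, every iteration is good. Condition on the history through the choice of $S$ in iteration $t$, and let $\mathcal K_t$ be the relative entropy of the conditional law of $\delta$ under $\mathbb Q$ with respect to that under $\mathbb P$. By Lemma A.4, Lemma 3.4 applies with $w'=w_{t+1}$. These two lemmas and the convexity of $\Phi$ in its first argument give

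$$\mathbb E_{\mathbb Q}\Phi(w_t,z_t)\le\mathbb E_{\mathbb Q}\Phi(w_{t+1},z_{t+1})+(1+\varepsilon)\,\mathbb E_{\mathbb Q}\mathcal K_t+8n^2\zeta.$$

The chain rule gives $\sum_t\mathbb E_{\mathbb Q}\mathcal K_t\le\mathrm{KL}(\mathbb Q\|\mathbb P)$. Sum over $t$, and apply Lemma A.4 once more to the initial rounding. This yields

$$\tfrac12\|w-z_0\|_G^2\le\Phi(w,z_0)\le(1+\varepsilon)\,\mathrm{KL}(\mathbb Q\|\mathbb P)+8n^2(T+1)\zeta.$$

By (10), the right side of (11) is at most

$$\sup_x\left(\langle\theta,x\rangle-\frac{\|x\|_G^2}{2(1+\varepsilon)}\right)+0.08\alpha\le\frac{1+\varepsilon}2\,\theta^\top G^{-1}\theta+\ln(1+\alpha).\qquad∎$$

*Proof of Theorem 2.3.* Apply Theorem 2.4 with accuracy $\varepsilon/4$ to $G=\phi I+(1-\phi)B^\top B$, where $\phi=\varepsilon/4$. For $\theta=B^\top v$, the singular value decomposition gives $\theta^\top G^{-1}\theta\le\|v\|_2^2/(1-\phi)$. Finally, $(1+\varepsilon/4)/(1-\varepsilon/4)\le1+\varepsilon$. ∎

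*Proof of Corollary 2.5.* Run Algorithm 1 from $z_0=0$ with $\varepsilon'=\varepsilon/10$ and $\alpha'=\min\{\alpha,\varepsilon'^2/(6n^2)\}$. Multiply the output by an independent fair sign, which makes its mean zero.

The conditional law given $\mathcal E$ is symmetric and lies within total variation distance $\alpha'$ of the output law. Let $M$ be its moment generating function, and write $x=\theta^\top G^{-1}\theta$. Theorem 2.4 gives

$$M(\theta)\le\exp\left(3\alpha'+(1+\varepsilon')x/2\right).$$

For $x\ge\varepsilon'$, this is at most $\exp((1+2\varepsilon')x/2)$.

By symmetry, $M(\theta)$ is the conditional mean of $\cosh\langle\theta,z\rangle$, so $(M(t\theta)-1)/t^2$ is nondecreasing in $t>0$. For $x<\varepsilon'$, it follows that

$$M(\theta)-1\le\frac x{\varepsilon'}\left(e^{(1+2\varepsilon')\varepsilon'/2}-1\right)\le(1+4\varepsilon')\frac x2.$$

This proves the moment generating function bound, and it bounds the conditional covariance by $(1+4\varepsilon')G^{-1}$. Every sign vector satisfies $zz^\top\preceq\|z\|_G^2\,G^{-1}\preceq n^2G^{-1}$. Therefore

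$$\mathrm{Cov}(z)\preceq(1+4\varepsilon'+\alpha'n^2)\,G^{-1}\preceq(1+\varepsilon)G^{-1}.\qquad∎$$

## C Lower Bound

*Proof of Proposition 2.6.* Choose each $b_i$ independently and uniformly from $\{1/2,\ 1/2+2^{-L-1}\}$. Both values have the same first $L$ fractional bits, so the output $z$ is independent of these choices. For every fixed $z$, the sum $\sum_iz(i)b_i$ has variance $n4^{-L-2}$. Averaging shows that some input has $\mathbb E(Bz)^2\ge n4^{-L-2}$. ∎
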